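# Linearization of multi-agent systems with time-dependent unidirectional communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Moreau's model of $n$ agents, each of which repeatedly moves to a strict convex combination of its own state and those of its neighbors. The sequence of directed communication graphs is arbitrary. We ask whether convergence to a common value can be read off from the linearized system. We assume that the linearization is the same at all consensus states, that its weights are bounded below, and that the relative linearization error at spread $r$ is $O(\omega(r))$ for a concave modulus $\omega$. For $n\ge3$ the answer is decided by the integral
$$\int_0^1 \omega(r)\,\Big(\log\frac1r\Big)^{n-3}\,\frac{dr}{r}.$$
If it converges, the nonlinear system is globally attractive if and only if its linearization is. If it diverges, each implication fails for a suitable rule and graph sequence. Within this class of rules, a Hölder continuous derivative therefore suffices for every $n$, a continuous derivative does not suffice for three agents, and each additional agent costs exactly one logarithm. The proof rests on an energy inequality for Markov chains with a bounded number of states.

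**Keywords:** multi-agent systems, consensus, linearization, non-uniform attractivity, Dini condition, $s$-energy.

## 1 Introduction

Many models of coordinated behavior are nonlinear, whereas most of the convergence theory concerns products of stochastic matrices. The usual bridge is linearization. For instance, the swarming model of Vicsek et al. [2] is commonly replaced by the linear averaging model of Jadbabaie, Lin and Morse [3].

Moreau [1] placed such models in a single nonlinear framework based on strict convexity. He found two situations in which the update rule is irrelevant. Uniform global attractivity depends only on the communication graphs [1, Theorem 3], and so does global attractivity under bidirectional communication [1, Theorem 4]. Outside these situations the picture changes. Three agents may communicate forever without agreeing [1, Proposition 4], yet a similar pattern with slowly growing waiting times does lead to agreement [5]. In this regime convergence may be arbitrarily slow and may depend on the numerical values of the weights.

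This leaves a natural question. *When the graphs do not determine global attractivity, does the linearization of the rule determine it?* The classical argument is of no help, since there is no contraction rate to absorb the linearization error.

The paper makes two contributions. The first is an exact answer for strictly convex rules that have one linearization at all consensus states, with weights bounded below. The linearization determines global attractivity, for every such rule and every graph sequence, precisely when the modulus of the linearization error satisfies an $(n-2)$-fold Dini condition. The second contribution is the tool behind this answer. It bounds the accumulated jumps of a process that is almost a martingale and takes a bounded number of values at each time.

The closest linearization theorem known to us is that of Lu, Atay and Jost [6]. They deduce local synchronization from uniform exponential contraction of the variational equation. Other transfer results require reciprocity of the interactions [7] or a summable perturbation of the matrices [8]. One may also write a nonlinear rule as a state-dependent stochastic matrix [5], but that matrix depends on the unknown trajectory. The equivalence proved here is global and requires no rate, reciprocity, summability or connectivity. To our knowledge, it has not been observed before that the required smoothness depends on the number of agents.

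Section 2 presents the results for a simple family of rules, and Section 3 describes the general model. Section 4 proves the energy inequality. Sections 5 and 6 use it to compare the solutions and the attractivity of the two systems. Section 7 shows that the smoothness condition is necessary. An elementary convexity estimate is deferred to Appendix A.

### Notation and terminology

Throughout, $X$ is a finite-dimensional Euclidean space and $n\ge2$. For $x\in X^n$, we write $\operatorname{conv}x$ and $\operatorname{diam}x$ for the convex hull and diameter of $\{x_1,\dots,x_n\}$. The relative interior is denoted by $\operatorname{ri}$; a singleton is its own relative interior.

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We put
$$h(r)=r\,\omega(r),\qquad \omega_0=\omega,\qquad \omega_{j+1}(r)=\sum_{i\ge0}\omega_j(2^{-i}r).$$
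Each $\omega_j$ is non-decreasing, $\omega_j\le\omega_{j+1}$, and $\omega_j(\theta r)\ge\theta\,\omega_j(r)$ for $0<\theta\le1$. For $j\ge1$,
$$\omega_j(r)=\sum_{i\ge0}\binom{i+j-1}{j-1}\omega(2^{-i}r).$$
Hence either $\omega_j(r)=\infty$ for all $r>0$, or $\omega_j$ is finite and tends to $0$ as $r\to0$. For $n\ge3$, the function $\omega_{n-2}$ is finite if and only if
$$\int_0^1 \omega(r)\,\Big(\log\frac1r\Big)^{n-3}\,\frac{dr}{r}<\infty. \tag{1}$$

## 2 Example

Let $\mathcal A(t)$, $t\in\mathbb N$, be the arc sets of directed graphs on $\{1,\dots,n\}$. Write
$$N_k(\mathcal A)=\{k\}\cup\{l:(l,k)\in\mathcal A\},\qquad N_k(t)=N_k(\mathcal A(t)).$$
Let $w:[0,\infty)\to(0,\infty)$ be continuous with $w(0)=1$. Suppose that each agent has a real state and weighs a neighbor according to their distance:
$$x_k(t+1)=\frac{\sum_{l\in N_k(t)}w(|x_l(t)-x_k(t)|)\,x_l(t)}{\sum_{l\in N_k(t)}w(|x_l(t)-x_k(t)|)}. \tag{2}$$
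At every consensus state, the linearization is the equal-weight model
$$y_k(t+1)=\frac1{|N_k(t)|}\sum_{l\in N_k(t)}y_l(t). \tag{3}$$

**Definition 1 (global attractivity).** A system is *globally attractive* if, for every initial time and initial state, the $n$ components of the solution converge to a common value.

The next two statements are special cases of Theorems 3 and 4. They use the modulus
$$\omega^\beta(r)=\big(\max\{\beta+1,\log(1/r)\}\big)^{-\beta},\qquad \beta>0,$$
which satisfies (1) exactly when $\beta>n-2$.

**Proposition 1 (few agents).** *Suppose that $|w(r)-1|=O(\omega^\beta(r))$ as $r\to0$, and let $n<\beta+2$. For every graph sequence, (2) is globally attractive if and only if (3) is.*

**Proposition 2 (many agents).** *Let $n\ge\beta+2$. For one of the two functions $w=1\pm\omega^\beta/2$, some graph sequence makes (3) globally attractive and (2) not. For the other, some graph sequence makes (2) globally attractive and (3) not.*

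### 2.1 Discussion of Propositions 1 and 2

1. The same rule can be faithfully described by its linearization in all networks of ten agents and fail to be so in a network of eleven. This happens for $\beta=9$.
2. If $w$ is Hölder continuous at $0$, Proposition 1 applies for every $n$.
3. Although Proposition 1 is global, the values of $w$ away from $0$ play no role in it beyond being positive and continuous.

## 3 Multi-agent dynamics

**Data 1 (communication graphs).** A sequence of directed graphs on $\{1,\dots,n\}$ with arc sets $\mathcal A(t)$.

**Data 2 (update maps).** A nonempty open convex set $U\subseteq X$, a continuous map $f:\mathbb N\times U^n\to U^n$, and stochastic matrices $A(t)=(a_{kl}(t))$.

We compare the system
$$x(t+1)=f(t,x(t)) \tag{4}$$
on $U^n$ with the system
$$y_k(t+1)=\sum_l a_{kl}(t)\,y_l(t) \tag{5}$$
on $X^n$. The first assumption is Moreau's [1, Assumption 2].

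**Assumption 1 (convexity).** For each arc set $\mathcal A$ and agent $k$ there is a continuous, compact-valued map $e_k(\mathcal A):U^n\rightrightarrows X$ such that, for all $t$ and $x$,
$$f_k(t,x)\in e_k(\mathcal A(t))(x),\qquad e_k(\mathcal A)(x)\subseteq\operatorname{ri}\operatorname{conv}\{x_l:l\in N_k(\mathcal A)\}.$$

**Assumption 2 (linearization with modulus $\omega$).**

1. There is $a_{\min}>0$ such that $a_{kl}(t)\ge a_{\min}$ for $l\in N_k(t)$, and $a_{kl}(t)=0$ otherwise.
2. For each compact convex $K\subset U$ there is $L$ such that, for all $t$, $k$ and $x\in K^n$,
$$\Big|f_k(t,x)-\sum_l a_{kl}(t)x_l\Big|\le L\,h\big(\operatorname{diam}\{x_l:l\in N_k(t)\}\big).$$

**Example 1 (distance-dependent weights).** The rule (2) satisfies Assumption 1 with single-valued $e_k$. If $|w-1|=O(\omega)$ near $0$, its normalized weights differ from those of (3) by $O(\omega(r))$ on compact sets, where $r$ is the diameter of the neighborhood. Both sets of weights sum to one, so Assumption 2 holds.

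**Example 2 (swarming).** For headings in $U=(-\pi/2,\pi/2)$ and a prescribed graph sequence, the noiseless rule of [2] reads
$$\tan x_k(t+1)=\frac{\sum_{l\in N_k(t)}\cos x_l(t)\tan x_l(t)}{\sum_{l\in N_k(t)}\cos x_l(t)}.$$
It satisfies Assumption 1, is smooth, and has linearization (3) at every consensus state. Taylor's formula gives Assumption 2 with $\omega(r)=r$.

**Example 3 (continuous-time protocols).** Consider $\dot x_k=\sum_{l\in N_k(\mathcal A)}\gamma(x_l-x_k)$, as in [4]. Let $\gamma$ be $C^2$, with $\gamma'(0)>0$ and $r\gamma(r)>0$ for all nonzero differences $r$ of points of $U\subseteq\mathbb R$. The time-one map has linearization $\exp(-\gamma'(0)\mathcal L)$, where $\mathcal L$ is the graph Laplacian. Both assumptions hold with $\omega(r)=r$ once each graph is replaced by its transitive closure.

The convex hull of the states is non-increasing along (4) and (5); see [1, Lemma 1]. A solution therefore converges to a common value if and only if its diameter tends to zero. By Dini's theorem, convergence of all solutions is uniform on compact sets of initial states, so Definition 1 agrees with the notion used in [1].

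**Remark 1 (limitation).** Assumption 2 requires the same linearization at all consensus states. This is automatic for differentiable rules that commute with translations. Section 7.2 shows that the requirement cannot simply be dropped.

## 4 Energy inequality

This section is independent of the multi-agent model.

**Definition 2 (labelled chain).** A *labelled chain* consists of a Markov chain $Z_0,\dots,Z_T$ ($T\ge1$) on a finite set and labels $z_u(i)\in X$ for each time $u$ and state $i$. The initial state is deterministic, and the transition probabilities may depend on time. The position, jump and drift are
$$M_u=z_u(Z_u),\qquad \Delta_u=M_{u+1}-M_u,\qquad d_u=\big|\mathbb E[\Delta_u\mid Z_u]\big|.$$
An *$(m,D)$-region*, with $D>0$, is a sequence of sets of states $S_0,\dots,S_{T-1}$ such that $Z_0\in S_0$, each $|S_u|\le m$, and $\{z_u(i):u<T,\ i\in S_u\}$ has diameter at most $D$. Its exit time and the length of its exit jump are
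$$\tau=\min\{u\ge1:\ u=T\text{ or }Z_u\notin S_u\},\qquad \xi=|\Delta_{\tau-1}|.$$

**Theorem 1 (energy inequality).** *For every $m\ge1$ there is a constant $C_m$, depending only on $m$, such that for every modulus, labelled chain and $(m,D)$-region,*
$$\mathbb E\sum_{u<\tau-1}h(|\Delta_u|)\le C_m\,\omega_{m-1}(D)\Big(D+\mathbb E\xi+\mathbb E\sum_{u<\tau}d_u\Big).$$

The idea is to run two independent copies of the chain. While they are apart, each occupies a state that is not close to the other, which permits induction on $m$. Summing over the dyadic scales of their distance turns $\omega_{m-2}$ into $\omega_{m-1}$.

For $g>0$ we use the functions
$$H_g(y)=\sqrt{g^2+|y|^2}-g,\qquad \kappa_g(\Delta)=\min\{|\Delta|,|\Delta|^2/g\},$$
whose properties are collected in Lemma 3 of the appendix.

*Proof of Theorem 1.* Let $m=1$. On $\{\tau>u+1\}$ the jump $\Delta_u$ equals a deterministic vector, so
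$$\mathbb E[|\Delta_u|;\tau>u+1]=\big|\mathbb E[\Delta_u;\tau>u]-\mathbb E[\Delta_u;\tau=u+1]\big|\le \mathbb E[d_u;\tau>u]+\mathbb E[\xi;\tau=u+1].$$
These jumps have length at most $D$. Summing over $u$ proves the statement with $C_1=1$.

Let $m\ge2$, assume the statement for $m-1$, and assume that $\omega_{m-1}$ is finite. Below, $C$ denotes constants depending only on $m$. Let $Z'$ be an independent copy of $Z$, whose associated quantities carry a prime. Let $\mathcal F_u$ be the joint history up to time $u$, and put
$$\nu=\min\{\tau,\tau'\},\qquad Y_u=M_u-M'_u,\qquad B=D+\mathbb E[\xi;\tau=\nu]+\mathbb E\sum_{u<\nu}d_u.$$

(Jumps made near the other copy.) Given $\mathcal F_u$, the jumps $\Delta_u$ and $\Delta'_u$ are independent. Jensen's inequality in $\Delta'_u$ and Lemma 3 give
$$\mathbb E[H_g(Y_{u+1})\mid\mathcal F_u]\ge H_g(Y_u)-d_u-d'_u+\tfrac1{64}\mathbf 1_{\{|Y_u|\le2g\}}\mathbb E[\kappa_g(\Delta_u)\mid\mathcal F_u].$$
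Moreover $Y_0=0$ and $H_g(Y_\nu)\le|Y_\nu|\le D+\xi\mathbf 1_{\{\tau=\nu\}}+\xi'\mathbf 1_{\{\tau'=\nu\}}$. Summing over $u<\nu$ and using the symmetry between the copies, we obtain
$$\mathbb E\sum_{u<\nu}\mathbf 1_{\{|Y_u|\le2g\}}\,\kappa_g(\Delta_u)\le128B\qquad\text{for every }g>0. \tag{6}$$

(Periods.) Let $G=\{2^{-i}D:i\ge0\}$. Divide $[0,\nu)$ into consecutive periods $[\rho,\rho^+)$ as follows. If $Y_\rho=0$, put $\rho^+=\rho+1$. Otherwise the period has the *scale* $g\in G$ for which $g/2<|Y_\rho|\le g$, and $\rho^+$ is the first $u>\rho$ such that
$$u=\nu,\quad\text{or}\quad |M_u-M_\rho|\ge g/4,\quad\text{or}\quad |M'_u-M'_\rho|\ge g/4.$$
Let $I_g$ be the union of the periods of scale $g$, and let $n_g$ be their number. The event $\{u\in I_g\}$ belongs to $\mathcal F_u$ and implies $|Y_u|\le2g$. The upper bound in Lemma 3 and (6) give
$$\mathbb E\sum_{\text{periods of scale }g}H_g(M_{\rho^+}-M_\rho)\le\mathbb E\sum_{u\in I_g}\big(d_u+2\kappa_g(\Delta_u)\big)\le257B.$$
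The same holds for $M'$. Every period of scale $g$, except possibly the last, contributes at least $g/40$ to one of these two sums. Since $g\le B$,
$$g\,\mathbb E n_g\le CB. \tag{7}$$

(Jumps inside a period.) Consider a period of scale $g$, and condition on $\mathcal F_\rho$ and on the entire path of $Z'$. After time $\rho$, the process $Z$ is still a Markov chain with the original transition probabilities. Let $T'$ be the first $u>\rho$ with $u=\tau'$ or $|M'_u-M'_\rho|\ge g/4$. Under the conditioning, $T'$ is deterministic. For $\rho\le u<T'$ put
$$\widetilde S_u=\{i\in S_u:|z_u(i)-M_\rho|<g/4\}.$$
At these times $Z'_u\in S_u$ and $|M'_u-M_\rho|>g/4$, so $|\widetilde S_u|\le m-1$. These sets thus form an $(m-1,g)$-region for the chain on $[\rho,T']$, with exit time $\rho^+$.

Apply the induction hypothesis to each period, and bound its exit jump by $|\Delta|\le g+\kappa_g(\Delta)$. By (6) and (7),
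$$\mathbb E\sum_{\text{periods of scale }g}\ \sum_{\rho\le u<\rho^+-1}h(|\Delta_u|)\le C_{m-1}\omega_{m-2}(g)\,\mathbb E\Big[2gn_g+\sum_{u\in I_g}\big(\kappa_g(\Delta_u)+d_u\big)\Big]\le C\omega_{m-2}(g)B.$$
The sum of these bounds over $g\in G$ is $C\omega_{m-1}(D)B$.

(Last jumps of periods.) Let $u=\rho^+-1$ with $u<\tau-1$, so that $|\Delta_u|\le D$. If the period has scale $g$ and $|\Delta_u|\le g$, then $h(|\Delta_u|)\le g\omega(g)$. By (7), such jumps contribute at most $C\omega_1(D)B$ in expectation.

Every other last jump satisfies $|Y_u|\le2|\Delta_u|$. If it is nonzero, choose $g'\in G$ with $g'/2<|\Delta_u|\le g'$. Then
$$h(|\Delta_u|)\le2\omega(g')\,\mathbf 1_{\{|Y_u|\le2g'\}}\,\kappa_{g'}(\Delta_u).$$
By (6), these jumps also contribute at most $C\omega_1(D)B$. Since $\omega_1\le\omega_{m-1}$, there is a constant $C'$, depending only on $m$, such that
$$\mathbb E\sum_{u<\min\{\nu,\tau-1\}}h(|\Delta_u|)\le C'\omega_{m-1}(D)B. \tag{8}$$

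(Restart.) We show by induction on $T$ that
$$\mathbb E\sum_{u<\tau-1}h(|\Delta_u|)\le C'\omega_{m-1}(D)\Big(2D+\mathbb E\xi+\mathbb E\sum_{u<\tau}d_u\Big).$$
For $T=1$ the left side is zero. In general, jumps not counted in (8) occur only on $\{\tau'<\tau\}$, an event of probability at most $1/2$ by symmetry. On this event, given $\mathcal F_\nu$, the chain continues from time $\nu\ge1$ in an $(m,D)$-region with a shorter horizon. Its expected contribution is therefore at most
$$C'\omega_{m-1}(D)\Big(D+\mathbb E[\xi;\tau>\nu]+\mathbb E\sum_{\nu\le u<\tau}d_u\Big).$$
Adding (8) completes this induction, and the theorem follows with $C_m=2C'$. ∎

**Remark 2.** The bound on the number of states is essential. A simple random walk with step $\delta$ makes about $\delta^{-2}$ jumps before it leaves $[-1,1]$. Its energy is of order $\omega(\delta)/\delta$, which is unbounded unless $\omega(r)=O(r)$.

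## 5 Uniform approximation

We first show that the linearization errors do not accumulate, however long the two systems run.

**Theorem 2 (uniform approximation).** *Let Assumptions 1–2 hold, with $\omega_{n-2}$ finite, and let $K\subset U$ be compact and convex. There is $C$, depending only on $n$, $a_{\min}$ and the constant $L$ for $K$, with the following property. If $x$ solves (4), $y$ solves (5), and $x(t_0)=y(t_0)\in K^n$ has diameter $D$, then*
$$|x_k(t)-y_k(t)|\le C\,D\,\omega_{n-2}(D)\qquad\text{for all }k\text{ and all }t\ge t_0.$$

Fix $t_1>t_0$ and an agent $k$. The *backward chain* of $x$ is the labelled chain with $T=t_1-t_0$, $Z_0=k$ and
$$\mathbb P(Z_{u+1}=l\mid Z_u=i)=a_{il}(t_1-u-1),\qquad z_u(i)=x_i(t_1-u).$$
Reading averaging as a Markov chain in reversed time is classical; see [10, 11]. Here the transitions come from the linear system and the labels from the nonlinear one. Consequently $M_0=x_k(t_1)$ and $\mathbb EM_T=y_k(t_1)$, so
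$$|x_k(t_1)-y_k(t_1)|\le\mathbb E\sum_{u<T}d_u. \tag{9}$$

Given $Z_u$, let $r$ be the diameter of the possible values of $M_{u+1}$. Assumption 2 gives $d_u\le Lh(r)$. With probability at least $a_{\min}$ the jump has length at least $r/2$, and $h(r/2)\ge h(r)/4$. Hence
$$d_u\le\Lambda\,\mathbb E[h(|\Delta_u|)\mid Z_u],\qquad \Lambda=\max\{1,4L/a_{\min}\}. \tag{10}$$
Put
$$\varepsilon(R)=2\Lambda(C_{n-1}+1)\,\omega_{n-2}(R),$$
which tends to $0$ as $R\to0$.

**Lemma 1.** *Consider an $(n-1,D)$-region of a labelled chain satisfying (10). If $D\le R$, $\xi\le R$ almost surely, and $\varepsilon(R)\le1$, then*
$$\mathbb E\sum_{u<\tau}d_u\le\Lambda\,\mathbb E\sum_{u<\tau}h(|\Delta_u|)\le\varepsilon(R)(D+\mathbb E\xi).$$

*Proof.* The first inequality follows from (10). Call the middle expression $W$; it is finite. Theorem 1 and $h(\xi)\le\omega(R)\xi$ give $W\le\frac12\varepsilon(R)(D+\mathbb E\xi+W)$, which implies the second inequality. ∎

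*Proof of Theorem 2.* Assume $D>0$ and write $\varepsilon=\varepsilon(D)$. Both solutions remain in $\operatorname{conv}x(t_0)$. If $\varepsilon>1/128$, the error is thus at most $D\le128\varepsilon D$. If $\varepsilon\le1/128$, then by (9) and (10) it suffices to prove
$$\Lambda\,\mathbb E\sum_{u<T}h(|\Delta_u|)\le136\,\varepsilon D. \tag{11}$$

Suppose first that $\operatorname{diam}x(t)>D/2$ for $t_0\le t<t_1$. Divide $[0,T)$ into periods $[\rho,\rho^+)$, where $\rho^+$ is the first $u>\rho$ with $u=T$ or $|M_u-M_\rho|>D/4$. Given the history up to $\rho$, put
$$S_\rho=\{Z_\rho\},\qquad S_u=\{i:|z_u(i)-M_\rho|\le D/4\}\quad(u>\rho).$$
None of these sets contains all agents, so they form an $(n-1,D)$-region with exit time $\rho^+$. By Lemma 1 with $R=D$, the conditional expectations of both $\sum d_u$ and $\Lambda\sum h(|\Delta_u|)$ over the period are at most $2\varepsilon D$. With the same conditioning, expanding the square gives
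$$\mathbb E\big[|M_{\rho^+}-M_0|^2-|M_\rho-M_0|^2\big]\ge\mathbb E|M_{\rho^+}-M_\rho|^2-4\varepsilon D^2.$$
Let $\bar n$ be the expected number of periods. All but the last have displacement greater than $D/4$. Summing over the periods yields
$$D^2\ge(\bar n-1)D^2/16-4\varepsilon D^2\bar n.$$
Thus $\bar n\le34$, and the left side of (11) is at most $68\varepsilon D$.

In general, split $[t_0,t_1]$ each time the diameter has fallen to at most half its value at the previous splitting time. The $j$th piece ($j\ge0$) starts with diameter at most $2^{-j}D$. By the case just treated and the Markov property, it contributes at most $68\varepsilon\,2^{-j}D$. Nothing is contributed once the diameter is zero. Summing over $j$ proves (11). ∎

The same proof yields an inequality for linear systems, which may be of independent interest.

**Corollary 1 (directed energy).** *Let $A(t)$ be arbitrary stochastic $n\times n$ matrices, let $y$ solve (5), and let $\pi(t)$ be probability row vectors with $\pi(t)=\pi(t+1)A(t)$ for $t_0\le t<t_1$. For $0<\alpha\le1$,*
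$$\sum_{t=t_0}^{t_1-1}\sum_{k,l}\pi_k(t+1)\,a_{kl}(t)\,|y_l(t)-y_k(t+1)|^{1+\alpha}\le\frac{C}{\alpha^{n-2}}\,\big(\operatorname{diam}y(t_0)\big)^{1+\alpha},$$
*where $C$ depends only on $n$.*

*Proof.* The backward chain of $y$ has no drift, so (10) holds with $\Lambda=1$. The proof of (11) used only (10) and the monotonicity of the convex hull. Take $\omega(r)=r^\alpha$, for which
$$\omega_{n-2}(r)=(1-2^{-\alpha})^{2-n}r^\alpha\le(2/\alpha)^{n-2}r^\alpha.$$
By homogeneity we may rescale $y$ so that $\varepsilon\le1/128$. Now average (11) over the starting agent with the weights $\pi(t_1)$. ∎

**Remark 3.** For $\alpha=1$, the corollary is the known quadratic estimate based on absolute probability sequences [9], whose constant does not depend on $n$. The corollary is also a weighted, directed counterpart of Chazelle's $s$-energy bounds for bidirectional systems [12, 13]. The idea of exploiting the bounded number of values of a martingale is central to Sonin's decomposition–separation theorem [10].

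## 6 Global attractivity

Theorem 2 is informative only when all agents are close together. To obtain a global statement, we apply Lemma 1 near a vertex of the limiting convex hull. This polytope also appears in the proof of [1, Theorem 4].

**Theorem 3 (linearization principle).** *Let Assumptions 1–2 hold with a modulus $\omega$. If $n\ge3$, assume that $\omega$ satisfies (1). Then, for every graph sequence, the nonlinear system (4) is globally attractive if and only if the linear system (5) is.*

*Proof.* (Only if.) Let $y$ solve (5) from time $t_0$, with initial diameter $D$. Fix $p\in U$ and a closed ball $K\subset U$ centered at $p$. For small $\theta>0$, let $x$ solve (4) with $x_k(t_0)=p+\theta y_k(t_0)\in K$. Then $\operatorname{diam}x(t)\to0$, and Theorem 2 gives
$$\theta\lim_{t\to\infty}\operatorname{diam}y(t)\le2C\,\theta D\,\omega_{n-2}(\theta D).$$
Divide by $\theta$ and let $\theta\to0$.

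(If, proof by contraposition.) Let $x$ be a solution of (4) that does not converge to a common value. Let $K$ be its initial convex hull and $D_0$ the diameter of $K$. The sets $\operatorname{conv}x(t)$ converge in the Hausdorff distance to their intersection $P$. Choose times $s_q\to\infty$ with $x(s_q)\to x^*$. Then $P=\operatorname{conv}x^*$ is a polytope with at least two vertices.

**Claim 1.** *Let $p=x^*_k$ be a vertex of $P$, and let $\delta>0$. For all sufficiently large $t_0$, the solution of (5) with $y(t_0)=x(t_0)$ satisfies $|y_k(s_q)-p|\le\delta$ for all sufficiently large $q$.*

Apply the claim to two vertices, with $\delta$ equal to one third of their distance. It gives a solution of (5) whose diameter does not tend to zero. It remains to prove the claim.

Since $p$ is a vertex of a polytope, there are a unit vector $v$ and $c\in(0,1]$ such that
$$v\cdot(z-p)\ge c|z-p|\qquad(z\in P).$$
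Choose $R>0$ so small that, with $\varepsilon=\varepsilon(R)$,
$$R<\operatorname{diam}P,\qquad R\le\delta,\qquad \varepsilon\le c/2,\qquad 12\varepsilon D_0/c\le\delta/2.$$

There are $\eta\in(0,R/2]$ and $\bar t$ such that, for $t\ge\bar t$ and every agent $i$,
$$|x_i(t+1)-p|\le\eta\quad\Longrightarrow\quad|x_l(t)-p|\le R/2\ \text{ for all }l\in N_i(t). \tag{12}$$
Suppose not. Passing to a subsequence of times, we find fixed $i$, $\mathcal A$ and $l\in N_i(\mathcal A)$ such that $\mathcal A(t)=\mathcal A$, $x_i(t+1)\to p$ and $x(t)\to\hat x\in P^n$, with $\hat x_l\ne p$. Assumption 1 gives $p\in e_i(\mathcal A)(\hat x)$. So $p$ lies in the relative interior of a convex subset of $P$ that contains $\hat x_l\neq p$. This is impossible for a vertex, and (12) follows.

Increase $\bar t$ until every point of $\operatorname{conv}x(\bar t)$ is within $\varepsilon\eta$ of $P$. Then
$$v\cdot(z-p)\ge c|z-p|-2\varepsilon\eta\qquad(z\in\operatorname{conv}x(\bar t)). \tag{13}$$
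Fix $t_0\ge\bar t$, and let $t_1=s_q>t_0$ be so large that $|x_k(t_1)-p|\le\varepsilon\eta$. In the backward chain put
$$S_u=\{i:|z_u(i)-p|\le\eta\}.$$
Since $2\eta<\operatorname{diam}P$, this is an $(n-1,2\eta)$-region. By (12), its exit jump satisfies $\xi\le R$.

Let $\mu=\mathbb E|M_\tau-p|$. Then $\mathbb E\xi\le\eta+\mu$, and Lemma 1 gives $|\mathbb EM_\tau-M_0|\le\varepsilon(3\eta+\mu)$. Together with (13), this yields
$$c\mu-2\varepsilon\eta\le v\cdot(\mathbb EM_\tau-p)\le\varepsilon\eta+\varepsilon(3\eta+\mu).$$
Hence $\mu\le12\varepsilon\eta/c$, and the event $\{|M_\tau-p|>\eta\}$ has probability at most $12\varepsilon/c$. Outside this event, $\tau=T$ and $|M_T-p|\le\eta$. Therefore
$$|y_k(t_1)-p|\le\mathbb E|M_T-p|\le\eta+12\varepsilon D_0/c\le\delta.$$
This proves the claim and the theorem. ∎

In particular, every necessary or sufficient condition for consensus in the linear model (3) holds unchanged for the swarming model of Example 2.

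## 7 Insufficient smoothness

Condition (1) cannot be weakened for either implication, even among the scalar rules of Section 2.

**Theorem 4 (sharpness).** *Let $n\ge3$, and let $\omega$ be a modulus for which (1) fails. For $\sigma\in\{1,-1\}$ consider the rule (2) with*
$$w=1-\tfrac\sigma2\min\{1,\omega\},$$
*which satisfies Assumptions 1–2 with modulus $\omega$ and linearization (3).*

1. *If $\sigma=(-1)^n$, some graph sequence makes (3) globally attractive and (2) not.*
2. *If $\sigma=(-1)^{n-1}$, some graph sequence makes (2) globally attractive and (3) not.*

*In both cases, each graph has a single arc.*

### 7.1 Counterexample

The construction nests the mechanism of Moreau's counterexample [1, Section 6.1], in which one agent shuttles between two others.

Let $\mathcal C$ be the set of odd, non-decreasing, $1$-Lipschitz functions $\mathbb R\to\mathbb R$. It is compact under locally uniform convergence, and it is closed under composition and under $\varphi\mapsto\mathrm{id}-\varphi$. Powers of elements of $\mathcal C$ denote iterates.

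Under the single arc $(l,k)$, rule (3) halves $r=x_k-x_l$, whereas rule (2) replaces it by
$$\varphi_0(r)=\frac r{1+w(|r|)}.$$
We have $3/2\le1+w\le5/2$, and concavity gives $|rw'(r)|\le1/2$ almost everywhere. It follows that $0\le\varphi_0'\le1$ almost everywhere, so $\varphi_0\in\mathcal C$.

A finite word of single-arc graphs defines a pair of maps on $\mathbb R^n$, the first through (2) and the second through (3). These maps are non-expansive in the maximum norm. Let $\mathcal S$ be the closure of the set of all such pairs under locally uniform convergence. Then $\mathcal S$ is closed under composition.

Consider distinct agents $k,l$, a set $J$ of other agents, and $\varphi\in\mathcal C$. Let $\Theta^{k,l,J}_\varphi$ be the map that performs
$$x_k\leftarrow x_l+\varphi(x_k-x_l),\qquad x_i\leftarrow x_l\quad(i\in J),$$
and leaves the other states unchanged. For $0\le j\le n-2$ define
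$$\mathcal R_j=\Big\{(\varphi,\lambda)\in\mathcal C\times[0,1]:\ \big(\Theta^{k,l,J}_\varphi,\Theta^{k,l,J}_{\lambda\,\mathrm{id}}\big)\in\mathcal S\text{ for all }k,l,J\text{ with }|J|=j\Big\}.$$
These are the moves that can be approximated, in both systems at once, with the help of $j$ auxiliary agents. Each $\mathcal R_j$ is compact and closed under the product $(\varphi,\lambda)(\varphi',\lambda')=(\varphi\circ\varphi',\lambda\lambda')$.

We have $(\varphi_0,1/2)\in\mathcal R_0$. Its powers converge to $(0,0)$, so one agent may copy another. Moreover, for $j\le n-3$,
$$(\varphi,\lambda)\in\mathcal R_j\quad\Longrightarrow\quad(\mathrm{id}-\varphi,\,1-\lambda)\in\mathcal R_{j+1}. \tag{14}$$
To see this, write $J=J'\cup\{i\}$ with $|J'|=j$. Let $i$ copy $l$, apply $\Theta^{i,k,J'}_\varphi$, let $k$ copy $i$, and let all agents in $J$ copy $l$. The new state of $k$ is $x_k-\varphi(x_k-x_l)$, as required. The same computation applies to the linear system.

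Put $\eta_j=\min\{1,\omega_j\}$. We say that $\mathcal R_j$ *has bias* $b\in\{1,-1\}$ if it contains a pair $(\varphi,1/2)$ such that, for some $c\in(0,1/4]$,
$$b\,\big(\varphi(r)-r/2\big)\ge c\,r\,\eta_j(r)\qquad(r>0). \tag{15}$$
The pair $(\varphi_0,1/2)$ shows that $\mathcal R_0$ has bias $\sigma$, with $c=1/10$.

**Lemma 2 (one more agent).** *Let $j\le n-3$, and suppose that $\mathcal R_j$ has bias $b$. Then $\mathcal R_{j+1}$ has bias $-b$. If in addition $\omega_{j+1}$ is infinite, then $\mathcal R_{j+1}$ contains $(0,1)$ when $b=1$, and $(\mathrm{id},0)$ when $b=-1$.*

*Proof.* Let $\varphi$ and $c$ satisfy (15). For $r>0$ put
$$Q_s(r)=1+2c\sum_{i<s}\eta_j(2^{-i}r),\qquad Q(r)=\lim_{s\to\infty}Q_s(r).$$
These functions are non-decreasing, and $Q\ge1+2c\eta_{j+1}$. If $\omega_{j+1}$ is infinite, then so is $Q$.

Write $q_i=2^i\varphi^i(r)/r$. If $b=1$, then (15) gives $q_i\ge1$ and $q_{i+1}\ge q_i+2c\eta_j(2^{-i}r)$. If $b=-1$, then $q_i\le1$, and the inequality $\eta_j(\theta r)\ge\theta\eta_j(r)$ for $\theta\in[0,1]$ gives
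$$q_{i+1}\le q_i\big(1-2c\,q_i\,\eta_j(2^{-i}r)\big).$$
In that case $1/q_{i+1}\ge1/q_i+2c\eta_j(2^{-i}r)$, with the convention $1/0=\infty$. Thus
$$\varphi^s(r)\ge2^{-s}rQ_s(r)\quad(b=1),\qquad \varphi^s(r)\le2^{-s}r/Q_s(r)\quad(b=-1). \tag{16}$$

Fix $\theta>0$. By (14), the pair $(\mathrm{id}-\varphi^s,1-2^{-s})$ belongs to $\mathcal R_{j+1}$. Raise it to the power $\lfloor2^s\theta\rfloor$, and let $s\to\infty$ along a convergent subsequence. The limit is a pair $(\psi_\theta,e^{-\theta})\in\mathcal R_{j+1}$.

The iterates of $r>0$ under $\mathrm{id}-\varphi^s$ are non-increasing. If $0<\rho<\psi_\theta(r)$, then all the iterates used exceed $\rho$ for large $s$ in the subsequence. For such $\rho$, (16) implies
$$\psi_\theta(r)\le re^{-\theta Q(\rho)}\quad(b=1),\qquad \psi_\theta(r)\ge re^{-\theta/Q(\rho)}\quad(b=-1). \tag{17}$$
When $b=-1$ we also have $\psi_\theta(r)\ge re^{-\theta}$ for every $r>0$, because $Q_s\ge1$.

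Take $\theta=\log2$ and $\rho=r/4$. Then $Q(\rho)\ge1+\zeta$, where $\zeta=c\eta_{j+1}(r)/2\le1$. If $b=1$, either $\psi_\theta(r)\le r/4$ or (17) applies, and in both cases
$$\psi_\theta(r)\le2^{-1-\zeta}r\le\tfrac r2(1-\zeta/2).$$
If $b=-1$, then $\psi_\theta(r)\ge r/2>\rho$, and (17) gives
$$\psi_\theta(r)\ge2^{-1/(1+\zeta)}r\ge\tfrac r2(1+\zeta/3).$$
Hence $\mathcal R_{j+1}$ has bias $-b$, with constant $c/12$.

Finally, suppose that $Q$ is infinite. If $b=1$, then (17) forces $\psi_\theta=0$ for every $\theta$, and we let $\theta\to0$. If $b=-1$, it forces $\psi_\theta=\mathrm{id}$ for every $\theta$, and we let $\theta\to\infty$. Since $\mathcal R_{j+1}$ is closed, it contains the stated pair. ∎

*Proof of Theorem 4.* By Lemma 2, $\mathcal R_{n-3}$ has bias $(-1)^{n-3}\sigma$. Since $\omega_{n-2}$ is infinite, $\mathcal R_{n-2}$ contains $(\mathrm{id},0)$ in case 1 and $(0,1)$ in case 2. Put
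$$\Pi(x)=(x_1,x_2,\dots,x_2),\qquad \Gamma(x)=(x_2,x_2,\dots,x_2).$$
Then $(\Pi,\Gamma)\in\mathcal S$ in case 1, and $(\Gamma,\Pi)\in\mathcal S$ in case 2. For each $p\ge1$, choose a word $W_p$ whose two maps approximate this pair on $[-p,p]^n$ within $2^{-p-2}$ in the maximum norm. Use the graph sequence $W_1,W_2,W_3,\dots$

Consider first the system whose maps approximate $\Gamma$. Each of its solutions lies in $[-p,p]^n$ for large $p$, and so has diameter at most $2^{-p-1}$ after $W_p$. This system is globally attractive.

In the other system, the solution starting at $(1,0,\dots,0)$ remains in $[0,1]^n$. The difference between its first two components changes by at most $2^{-p-1}$ across $W_p$. It is therefore at least $1/2$ after every word, and this system is not globally attractive. ∎

### 7.2 Discussion of counterexample

1. Since one of the two systems is globally attractive, the graph sequences satisfy the necessary connectivity condition of [1, Proposition 3].

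2. For $n=3$, condition (1) is the ordinary Dini condition. It enters through the limit of $2^s\varphi^s(r)$, which is the Koenigs function of classical iteration theory; see [14]. Implication (14) turns this limit into a new interaction law, to which the same step can be applied with one more agent.

3. Theorem 3 fails for smooth rules whose linearization varies with the consensus value, even if every one of the linearizations is globally attractive. We adapt the three-agent pattern with logarithmic waiting times from [5]. Block $p\ge2$ consists of $s_p=\lceil\log_2p\rceil$ copies of the arc $(1,2)$, then $(2,1)$, then $s_p$ copies of $(3,2)$, then $(2,3)$. Agents 1 and 3 move halfway to agent 2. When agent 2 hears agent $l$, it moves to
$$x_l+\lambda_l(x_l)(x_2-x_l).$$
Here $\lambda_1:\mathbb R\to[\frac14,\frac12]$ is smooth, equals $\frac14$ on $(-\infty,\frac14]$ and equals $\frac12$ on $[\frac12,\infty)$, and $\lambda_3(z)=\lambda_1(1-z)$.

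   Start from $(0,0,1)$ at the beginning of a late block. As long as $x_1\le\frac14$ and $x_3\ge\frac34$, these two agents move by at most $4^{-s_p}$ in block $p$. These bounds are summable, so the agents never agree.

   In each linearization, however, at least one factor $\lambda_l$ equals $\frac12$, say $\lambda_1$. Over the second half of block $p-1$ and the first half of block $p$, every agent gives weight at least $2^{-s_p}/4$ to the initial state of agent 3. The diameter therefore contracts by the factor $1-2^{-s_p}/4$, and the product of these factors is zero. The case $\lambda_3=\frac12$ is symmetric.

## 8 Conclusion

Under general unidirectional communication, the graphs alone do not decide whether the agents agree. We have shown that the linearization does, for strictly convex rules with a common linearization, weights bounded below, and an error modulus satisfying (1). For such rules, nonlinear and linear solutions with the same initial state of diameter $D$ also stay within $o(D)$ of each other for all time.

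The condition is exact for every $n\ge3$. In the energy inequality, each additional agent costs one summation over dyadic scales. In the counterexample, each additional agent realizes one such summation.

Rules whose linearization varies with the consensus value are not covered. Section 7.2 shows that a criterion for them must involve more than the global attractivity of each linearization separately.

## References

[1] L. Moreau. Time-dependent unidirectional communication in multi-agent systems. arXiv:math/0306426, 2003. Statement numbers refer to this version. Journal version: *IEEE Trans. Automat. Control* 50:169–182, 2005.

[2] T. Vicsek, A. Czirók, E. Ben-Jacob, I. Cohen and O. Shochet. Novel type of phase transition in a system of self-driven particles. *Phys. Rev. Lett.* 75:1226–1229, 1995.

[3] A. Jadbabaie, J. Lin and A. S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. *IEEE Trans. Automat. Control* 48:988–1001, 2003.

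[4] R. Olfati-Saber and R. M. Murray. Consensus protocols for networks of dynamic agents. *Proc. American Control Conference*, 2003.

[5] J. Lorenz. Convergence to consensus in multiagent systems and the lengths of inter-communication intervals. arXiv:1101.2926, 2011.

[6] W. Lu, F. M. Atay and J. Jost. Synchronization of discrete-time dynamical networks with time-varying couplings. *SIAM J. Math. Anal.* 39:1231–1259, 2007.

[7] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control* 58, 2013.

[8] B. Touri and A. Nedić. On approximations and ergodicity classes in random chains. *IEEE Trans. Automat. Control* 57, 2012.

[9] B. Touri and A. Nedić. Product of random stochastic matrices. *IEEE Trans. Automat. Control* 59, 2014.

[10] I. M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. In *Markov Processes and Related Topics*, IMS Collections 4, 2008.

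[11] S. Bolouki and R. P. Malhamé. Consensus algorithms and the decomposition-separation theorem. arXiv:1303.6674, 2013.

[12] B. Chazelle. The total $s$-energy of a multiagent system. *SIAM J. Control Optim.* 49:1680–1706, 2011.

[13] B. Chazelle. A sharp bound on the $s$-energy and its applications to averaging systems. arXiv:1802.01207, 2018.

[14] M. Kuczma, B. Choczewski and R. Ger. *Iterative Functional Equations*. Cambridge University Press, 1990.

## A Convexity estimate

**Lemma 3.** *The function $H_g$ is convex and $1$-Lipschitz. It satisfies $0\le H_g(y)\le|y|$, and $H_g(y)\ge g/40$ when $|y|\ge g/4$. For all $y,\Delta\in X$,*
$$\tfrac1{64}\mathbf 1_{\{|y|\le2g\}}\,\kappa_g(\Delta)\le H_g(y+\Delta)-H_g(y)-\nabla H_g(y)\cdot\Delta\le2\kappa_g(\Delta).$$

*Proof.* The gradient $y/\sqrt{g^2+|y|^2}$ has norm at most one. The eigenvalues of the Hessian lie between $g^2(g^2+|y|^2)^{-3/2}$ and $1/g$. Together with $H_g(0)=0$ and $\sqrt{17}/4-1>1/40$, this gives the first assertions.

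Denote the middle expression by $\mathcal E(\Delta)$. It is non-negative and at most $\min\{2|\Delta|,|\Delta|^2/(2g)\}$, which proves the upper bound.

Let $|y|\le2g$. On the ball of radius $3g$ about the origin, the eigenvalues of the Hessian are at least $1/(32g)$. Thus $\mathcal E(\Delta)\ge|\Delta|^2/(64g)$ for $|\Delta|\le g$. For $|\Delta|>g$, convexity of $\mathcal E$ and $\mathcal E(0)=0$ give
$$\mathcal E(\Delta)\ge\frac{|\Delta|}g\,\mathcal E\Big(\frac{g\Delta}{|\Delta|}\Big)\ge\frac{|\Delta|}{64}.\qquad∎$$
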